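# Density thresholds for theory combination: many sorts and non-empty signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo and Zohar proved that a theory over the empty one-sorted signature whose spectrum has positive natural density is stably infinite, has the finite model property, and is finitely witnessable. They left many-sorted theories open, and showed that the last conclusion fails for spectra over non-empty signatures. We measure a theory by the proportion of finite labelled structures that are its models, which agrees with their density on the empty one-sorted signature. For every finite many-sorted signature and every computable way of averaging over domain sizes, we find the exact threshold above which the lower density implies each of the three properties. We evaluate it for cubes and balls, and characterize the finite signatures for which some way of averaging brings it below 1. We also give many-sorted necessary conditions for strong finite witnessability, smoothness with the finite model property, and computability of a minimal model function.

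## 1 Introduction

Suppose you have written down a theory with a sort of nodes, a sort of colors, an edge relation and a coloring function, and you want to combine it with another theory. The Nelson–Oppen method [11] asks whether your theory is stably infinite. The shiny method [16] needs the finite model property, among other things, and the polite method [9,14] needs a witness. You know that a fixed percentage of all large finite structures satisfy your axioms. Is that enough?

With one sort and no symbols it is. Toledo and Zohar [19, Theorem 1] proved that a spectrum of positive natural density yields stable infiniteness, the finite model property and finite witnessability. Your theory is outside their theorem for two reasons. First, it has two sorts. There are many ways to take a density of pairs, and [19, Section 5.2] asks which ones give information about which sorts. Second, its signature is not empty, and [19] shows that densities of spectra then fail to guarantee finite witnessability.

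We deal with both obstacles by counting models instead of their cardinalities. Over empty signatures the two counts agree. Our main result, Theorem 1, gives a number $\theta$ for each finite signature and each computable way of averaging over sizes. Lower density above $\theta$ implies all three properties, and no smaller number works for any of them, with respect to any non-empty set of sorts.

For your theory, averaged over squares of sizes, $\theta=0$, so any positive percentage is enough. Add a function from nodes to nodes and $\theta$ becomes $1$, however you average.

Section 2 fixes the definitions. Section 3 states the threshold theorem and the necessary conditions. Section 4 reads the threshold off the signature, and also treats densities that tend to zero. Section 5 discusses earlier work and the limits of the test. Full proofs are in the appendix.

## 2 Preliminaries

We write $\mathbb N^*=\mathbb N\setminus\{0\}$ and $[n]=\{1,\dots,n\}$. Vectors are compared coordinatewise.

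### 2.1 First-order logic

Throughout, $\Sigma$ is a **finite** signature with sorts $1,\dots,k$. Symbols of arity $0$ are allowed, and equality is not counted as a symbol. Domains are non-empty, and the *size* of a structure is the vector of their cardinalities. A theory $\mathcal T$ is given by any set of sentences, computable or not.

The sentences $\psi^\sigma_{\ge j}$, $\psi^\sigma_{\le j}$ and $\psi^\sigma_{=j}$ say that sort $\sigma$ has at least, at most and exactly $j$ elements. The *spectrum* $\mathit{Spec}(\mathcal T,\phi)\subseteq(\mathbb N^*)^k$ is the set of sizes of finite models of $\mathcal T$ in which $\phi$ is satisfiable.

For a finite structure $C$, let $\Delta_C$ be its quantifier-free diagram, with one variable per element. The existential closure $\varepsilon_C$ of $\Delta_C$ holds in a structure exactly when $C$ embeds in it.

We call $\Sigma$ **ambiguous** if some sort has two distinct ground (variable-free) terms. For unambiguous $\Sigma$ we use the following notation:

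- $g_\sigma\in\{0,1\}$ is the number of ground terms of sort $\sigma$, and $\sigma$ is a *ground sort* if $g_\sigma=1$;
- $a$ is the number of ground atoms other than equalities, that is, of predicate symbols all of whose argument sorts are ground.

Without symbols of arity $0$, the signature is unambiguous, $g=0$ and $a=0$.

### 2.2 Densities

**Definition 1.** A *scheme* is a sequence $w=(w_n)$ of finitely supported, rational-valued probability distributions on $(\mathbb N^*)^k$, whose supports and values can be computed from $n$. For $F:(\mathbb N^*)^k\to[0,1]$, put
$$E_nF=\sum_m w_n(m)F(m),\qquad \underline d(F)=\liminf_n E_nF,\qquad \overline d(F)=\limsup_n E_nF .$$
We write $d(F)$ when the two agree, and identify sets with their indicator functions.

The *cube scheme* is uniform on $[n]^k$. For $p\in\mathbb N^*$, the *$p$-ball scheme* is uniform on $\{m:\|m\|_p\le n\}$, for $n\geq k$. These cover the options proposed in [19].

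A scheme is **isotropic** if for every $\epsilon>0$ there is $K$ such that $w_n([n/K,Kn]^k)\ge1-\epsilon$ for all large $n$. Cubes and balls are isotropic, because they contain $[\lfloor n/k\rfloor]^k$ and lie inside $[n]^k$.

**Definition 2.** Let $R_m$ be a uniformly random $\Sigma$-structure with domains $[m_1],\dots,[m_k]$, and let $p_{\mathcal T}(m)$ be the probability that it is a model of $\mathcal T$. The *lower model density* of $\mathcal T$ is $\underline\mu(\mathcal T)=\underline d(p_{\mathcal T})$. Its *model density* is $\mu(\mathcal T)=d(p_{\mathcal T})$, when this exists.

Over an empty signature, $p_{\mathcal T}$ is the indicator function of the set of sizes of finite models. So with one sort and the cube scheme, $\mu(\mathcal T)$ is the natural density of [19].

### 2.3 Theory combination

We use the many-sorted definitions of [18]. Let $S$ be a set of sorts, and let $\phi$ range over quantifier-free formulas.

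A theory $\mathcal T$ is **stably infinite** (SI) with respect to $S$ if every $\mathcal T$-satisfiable $\phi$ is satisfied in a model whose sorts in $S$ are all infinite. It has the **finite model property** (FMP) if the same holds with "finite". It is **smooth** if, from any model satisfying $\phi$, one can pass to models satisfying $\phi$ with any equal or larger cardinalities on $S$.

It is **finitely witnessable** (FW) with respect to $S$ if there is a computable map $\mathit{wit}$ on quantifier-free formulas such that:

1. $\phi$ is $\mathcal T$-equivalent to $\exists\vec x.\,\mathit{wit}(\phi)$, where $\vec x$ lists the new variables;
2. if $\mathit{wit}(\phi)$ is $\mathcal T$-satisfiable, it is satisfied in a model where every element of a sort in $S$ is the value of one of its variables.

It is **strongly finitely witnessable** if condition 2 also holds for each $\mathit{wit}(\phi)\wedge\delta$. Here $\delta$ is an *arrangement*: a conjunction specifying which of finitely many variables, of sorts in $S$, are equal.

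A **minimal model function** sends each $\mathcal T$-satisfiable $\phi$ to the finite set of minimal sizes of models satisfying it, where $\aleph_0$ is allowed as a coordinate.

When $S$ is not mentioned, it is the set of all sorts. SI, FMP and FW then hold with respect to every $S$.

## 3 Theory combination and model density

### 3.1 Sufficient conditions

Let $\Sigma$ be unambiguous. For $y\in\mathbb N^k$ and $m\in(\mathbb N^*)^k$, define
$$e_\tau(y)=\sum_{f:\sigma_1\times\dots\times\sigma_r\to\tau}y_{\sigma_1}\cdots y_{\sigma_r},\qquad\qquad \Lambda_y(m)=\prod_{\tau:\,y_\tau>0}m_\tau^{\,y_\tau-e_\tau(y)} .$$
The sum is over the function symbols with target $\tau$, and a constant contributes $1$.

Think of a configuration with $y_\tau$ elements of each sort $\tau$. Each element can be placed in about $m_\tau$ ways, and each prescribed function value is correct with probability $1/m_\tau$. So $\Lambda_y(m)$ estimates how many copies of the configuration $R_m$ contains.

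For $N\ge2$, put
$$Y_N=\{y: g\le y\le(N,\dots,N),\ y\ne g\},\qquad \lambda_N(m)=\min_{y\in Y_N}\Lambda_y(m),\qquad G_N=\{m:\lambda_N(m)\ge N\}.$$
The sets $G_N$ decrease with $N$.

**Definition 3.** The *threshold* of $\Sigma$ and a scheme $w$ is $\theta=1$ if $\Sigma$ is ambiguous, and otherwise
$$\theta=1-2^{-a}\lim_{N\to\infty}\overline d(G_N).$$

**Theorem 1.** *Let $\Sigma$ be a finite signature and $w$ a scheme.*

1. *Every $\Sigma$-theory with $\underline\mu(\mathcal T)>\theta$ is stably infinite, has the finite model property, and is finitely witnessable.*
2. *For every $r<\theta$ there are $\Sigma$-theories $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of lower model density greater than $r$ such that, with respect to every non-empty set of sorts:*
   - *$\mathcal T_1$ is not stably infinite;*
   - *$\mathcal T_2$ is stably infinite but lacks the finite model property;*
   - *$\mathcal T_3$ is stably infinite and has the finite model property, but is not finitely witnessable.*

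*Proof (sketch).* Moment estimates show that $1-\theta$ is the infimum, over finite structures $C$, of the upper density with which $C$ embeds in $R_m$. Above $\theta$, the models of $\mathcal T$ must therefore overlap with the structures containing $C$. A size at which they overlap can be bounded without any access to $\mathcal T$ beyond finitely many constants, and this gives a witness. Below $\theta$, some $C$ is so rare that we may impose any axioms on the structures containing it. ∎

Without function symbols, $\lambda_N(m)=\min_\sigma m_\sigma$. This settles which many-sorted densities extend [19, Theorem 1].

**Corollary 1.** *Suppose $\Sigma$ is empty, or consists of finitely many predicate symbols of positive arity. Positive lower model density implies SI, FMP and FW if and only if $\overline d(\{m:\min_\sigma m_\sigma\ge N\})=1$ for every $N$. This holds for cubes and balls. When it fails, positive lower model density implies none of the three, with respect to any non-empty set of sorts.*

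For one sort, no symbols and the cube scheme, we recover [19, Theorem 1], without assuming that the density exists.

*Example 1.* Take two sorts, no symbols, and a theory whose finite models are those with coprime cardinalities. Its cube density is $6/\pi^2$, so it has all three properties. So does any theory whose finite models form a positive lower proportion of these, however non-computably they are chosen.

*Example 2.* Let $\mathcal T$ and $\mathcal T'$ be $\Sigma$-theories with $\underline\mu(\mathcal T)+\underline\mu(\mathcal T')>1+\theta$. Their union has all three properties although the signatures are shared, because $p_{\mathcal T\cup\mathcal T'}\ge p_{\mathcal T}+p_{\mathcal T'}-1$.

Counting models is needed for the third property. In [19] it is shown that spectra do not suffice for one unary function, and the same happens with any symbol that takes an argument.

**Proposition 1.** *If $\Sigma$ has a symbol of positive arity, there is a $\Sigma$-theory $\mathcal T$ that is not finitely witnessable, although for every satisfiable quantifier-free $\phi$ the set $\mathit{Spec}(\mathcal T,\phi)$ contains all $m$ with $\min_\sigma m_\sigma$ large enough.*

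### 3.2 Necessary conditions

The necessary conditions of [19] concern spectra, and we keep that form. For two of them we can say exactly which schemes preserve them. Let $H_{\sigma,c}=\{m:m_\sigma\ge c\}$.

**Theorem 2.** *Fix a finite signature $\Sigma$ and a scheme. Let $\phi$ range over $\mathcal T$-satisfiable quantifier-free formulas, with all properties taken with respect to all sorts.*

1. *The density $d(\mathit{Spec}(\mathcal T,\phi))$ exists and is $0$ or $1$ for all strongly finitely witnessable $\mathcal T$ and all $\phi$ if and only if every $H_{\sigma,c}$ has density $0$ or $1$.*
2. *It equals $1$ for all smooth $\mathcal T$ with the finite model property and all $\phi$ if and only if every $H_{\sigma,c}$ has density $1$.*
3. *If $\mathcal T$ has a computable minimal model function, each $\mathit{Spec}(\mathcal T,\phi)$ is computable. Its density, if it exists, is the limit of a computable sequence of rationals.*

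*Proof (sketch).* A strong witness and Dickson's lemma make each spectrum a finite Boolean combination of the sets $H_{\sigma,c}$. Conversely, each $H_{\sigma,c}$ is a spectrum in the theory with no axioms. ∎

Isotropic schemes satisfy the conditions in items 1 and 2.

## 4 Non-empty signatures

### 4.1 Cubes and balls

The *sort graph* of $\Sigma$ has an edge $\sigma\to\tau$ for each unary function symbol from $\sigma$ to $\tau$. Call $\Sigma$ **thin** if it is unambiguous, its function symbols have arity at most $1$, and each sort has at most one outgoing edge. We distinguish three types:

- **Type A:** $\Sigma$ is thin, the sort graph has no cycle (loops count as cycles), and no edge ends in a ground sort.
- **Type B:** $\Sigma$ is thin but not of type A.
- **Type C:** $\Sigma$ is not thin.

**Theorem 3.** *Let $\Sigma$ be finite and let the scheme be isotropic.*

1. *In type A, $\theta=1-2^{-a}$. Lower model density equal to $\theta$ implies none of SI, FMP and FW.*
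2. *In type B, $\theta=1$. Model density $1$ implies SI and FMP, but not FW.*
3. *In type C, $\theta=1$. Model density $1$ implies none of the three.*

*Proof (sketch).* When all coordinates of $m$ have order $n$, each $\Lambda_y(m)$ has the order of an integer power of $n$. For unambiguous signatures, the three types correspond to these exponents being all positive, all non-negative with one zero, or sometimes negative. ∎

*Example 3.* The signature of nodes and colors from the introduction has type A and $a=0$. One sort with a constant $c$ and a unary predicate $P$ has type A and $\theta=1/2$. There, the axiom $P(c)\to\psi_{\le1}$ gives a theory of density exactly $1/2$ that is not stably infinite. One sort with one unary function has type B. A second unary function, or a constant, turns it into type C.

### 4.2 Sorts that grow at different speeds

A signature of type B or C may still admit a test if some sorts are made much larger than others. For unambiguous $\Sigma$, call a non-empty set $X$ of sorts **recurrent** if each $\tau\in X$ is the target of a function symbol such that:

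- each of its argument sorts is in $X$ or is ground; and
- at least one of its argument sorts is in $X$.

**Theorem 4.** *A finite signature has a scheme with $\theta<1$ if and only if it is unambiguous and has no recurrent set. In that case the least threshold is $1-2^{-a}$. After a suitable numbering of the sorts, it is attained by the uniform distributions on the boxes $\prod_{i=1}^k[2^{n^i}]$.*

*Proof (sketch).* A recurrent set gives a configuration with $\Lambda_y\le1$ at every size. Without one, the sorts can be ordered so that the largest sort contributing a non-ground element dominates $\Lambda_y$. ∎

*Example 4.* Take two sorts $A,E$ and one symbol $\mathit{select}:A\times E\to E$. This signature has type C but no recurrent set. So positive lower model density implies all three properties when $A$ grows much faster than $E$. If we add a constant of sort $A$, then $\{E\}$ becomes recurrent and every scheme has threshold $1$.

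### 4.3 Vanishing densities

When $\theta=0$, the proportion of models may even tend to zero. For cubes we determine how fast, in terms of computable lower bounds.

**Theorem 5.** *Let $\Sigma$ be finite of type A with $a=0$, take the cube scheme, and let $\eta$ be a computable sequence of positive rationals. The condition*
$$E_np_{\mathcal T}\ge\eta(n)\quad\text{for all large }n$$
*implies SI, FMP and FW exactly in the following cases:*

1. *$\Sigma$ has no unary function symbol, and $n\,\eta(n)$ is unbounded;*
2. *$\Sigma$ has a unary function symbol, and $n^\epsilon\eta(n)$ is unbounded for every $\epsilon>0$.*

*In all other cases it implies none of the three.*

*Example 5.* Over the empty one-sorted signature, the theory whose finite models have the powers of two as sizes has density $0$. It appears in [19] as a theory that has the three properties but fails the density test. It passes Theorem 5 with $\eta(n)=(\lfloor\log_2n\rfloor+1)/n$.

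## 5 Related work and conclusion

The table summarizes the sufficient conditions for isotropic schemes.

| Finite signature | SI and FMP | FW |
|---|---|---|
| Type A | $\underline\mu>1-2^{-a}$ | $\underline\mu>1-2^{-a}$ |
| Type B | $\mu=1$ | no density suffices |
| Type C | no density suffices | no density suffices |

### 5.1 Related work

*Densities and theory combination.* The closest work is [19]. Its proof of finite witnessability goes through a computable bound on the sizes of models, and so does ours. For the empty one-sorted signature, the sufficiency in Theorem 5 is implicit in that proof. Theorem 2 extends [19, Theorems 9–11], apart from the realization statement in Theorem 11, and uses the same padding of arrangements. Fast-growing functions were used to defeat witnesses in [21], and Dickson's lemma was applied to many-sorted minimal models in [18]. The later papers [12,17,20] study sharp combination theorems for one-sorted theories. To our knowledge, neither many-sorted densities nor model densities have been used as tests for these properties.

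*Random structures.* Proportions of labelled models are the subject of the 0–1 laws [5,7]. Random unary functions were studied by Lynch [10], and random algebras by Freese [6]. Our moment estimates adapt the classical argument for small subgraphs [2,4] and its rooted form [15], with the ground elements as roots. What we add is their evaluation for arbitrary finite many-sorted signatures and sizes, and the resulting exact thresholds for theories with arbitrary axiomatizations.

*Other connections.* Stratified signatures [1] require every argument sort of a function to lie above its target. They have no recurrent sets, and Example 4 shows that the converse fails. The densities of computable sets of integers are exactly the limits in $[0,1]$ of computable rational sequences [8]; compare item 3 of Theorem 2.

### 5.2 Future work: densities relative to a base theory

Our sufficient conditions have a limit that they share with [19, Theorem 1]. In a theory that passes them, every satisfiable quantifier-free formula is $\mathcal T$-satisfiable. They therefore say nothing about theories with non-valid universal axioms, such as linear orders, and they do not replace the formula-by-formula test for SI and FMP in [19, Theorem 7]. Counting within the finite models of a base theory is a natural next step. We have also not treated gentleness, or infinite signatures.

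## Appendix A. Useful facts

We use the compactness theorem for many-sorted logic (see [13,18]). We also use Dickson's lemma [3]: every upward closed subset of $(\mathbb N^*)^k$ is a finite union of sets $\{m:m\ge u\}$.

A satisfiable quantifier-free $\phi$ has a finite model of computably bounded size. Indeed, keep the values of its subterms and one element of each sort, and redirect the function values that leave this set. So we can decide satisfiability and compute a finite model when there is one.

A finite structure extends to a structure of any larger size, finite or infinite. Satisfiability of $\phi$ passes to extensions.

Fix a strictly increasing $h:\mathbb N^*\to\mathbb N^*$ that is not bounded by any computable function. One exists because there are only countably many computable functions.

**Lemma 1.**

(a) *Suppose $b$ is computable, and every $\mathcal T$-satisfiable quantifier-free $\phi$ is satisfied in a model with at most $b(\phi)$ elements of each sort. Then $\mathcal T$ is FW.*

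(b) *If $\mathcal T$ is FW with respect to a set containing $\sigma$, there is a computable $b$ such that every $\mathcal T$-satisfiable quantifier-free $\phi$ is satisfied in a model with at most $b(\phi)$ elements of sort $\sigma$.*

*Proof.* For (a), conjoin to $\phi$ the equalities $x=x$ for $b(\phi)$ fresh variables of each sort. In a small model, these variables can be assigned so as to cover all domains. For (b), let $b(\phi)$ be the number of variables of $\mathit{wit}(\phi)$. ∎

## Appendix B. Proof of Theorem 1

For a finite structure $C$, let $p_C(m)$ be the probability that $C$ embeds in $R_m$. The first two lemmas reduce the theorem to a question about these probabilities.

**Lemma 2.** *Suppose that $E_np_{\mathcal T}\ge\eta(n)$ for all $n\ge n_0$. Suppose also that for every finite $C$ there are infinitely many $n$ with $E_n(1-p_C)<\eta(n)$. Then $\mathcal T$ is SI and has the FMP. If $\eta$ is a computable sequence of rationals, $\mathcal T$ is also FW.*

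*Proof.* Given $C$, let $n(C)$ be the least $n\ge n_0$ with $E_n(1-p_C)<\eta(n)$. Then $E_{n(C)}(p_{\mathcal T}+p_C)>1$, so $p_{\mathcal T}(m)+p_C(m)>1$ for some $m$ in the support of $w_{n(C)}$. Hence $C$ embeds in a model of $\mathcal T$ of that size.

Let $\phi$ be satisfiable, with finite model $C$. The above gives a finite model of $\mathcal T$ satisfying $\phi$, which proves the FMP. Applying it to extensions of $C$ gives such models with all sorts arbitrarily large, so compactness gives SI.

The rational number $E_n(1-p_C)$ can be computed from $n$ and $C$ by enumerating structures. If $\eta$ is computable, so is $C\mapsto n(C)$, since $n_0$ is a fixed constant. Let $b(\phi)$ be the largest coordinate occurring in the support of $w_{n(C)}$, where $C$ is the computed model of $\phi$. Let $b(\phi)=1$ for unsatisfiable $\phi$. Lemma 1(a) applies. ∎

**Lemma 3.** *For every finite $C$ there are theories $\mathcal T_1,\mathcal T_2,\mathcal T_3$ with the combination properties listed in Theorem 1(2), and with $p_{\mathcal T_i}\ge1-p_C$.*

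*Proof.* Let $c$ be the size of $C$. With $\sigma$ ranging over all sorts, take the axioms
$$\begin{aligned}
\mathcal T_1&:\quad \varepsilon_C\to\psi^\sigma_{\le c_\sigma};\\
\mathcal T_2&:\quad \varepsilon_C\to\psi^\sigma_{\ge j}\quad(j\in\mathbb N^*);\\
\mathcal T_3&:\quad \varepsilon_C\to\neg\psi^\sigma_{=j}\quad(j\in\mathbb N^*\text{ not a value of }h).
\end{aligned}$$
A structure omitting $C$ satisfies all of them, so $p_{\mathcal T_i}\ge1-p_C$.

The formula $\Delta_C$ is $\mathcal T_1$-satisfiable, in $C$ itself, but in no model with an infinite sort.

Every structure with all sorts infinite is a model of $\mathcal T_2$ and of $\mathcal T_3$, so both are SI. In particular $\Delta_C$ is $\mathcal T_2$-satisfiable, but in no model with a finite sort.

Every finite structure extends to one whose cardinalities are values of $h$, so $\mathcal T_3$ has the FMP. Suppose it were FW with respect to a set containing $\sigma$. Apply Lemma 1(b) to the conjunction of $\Delta_C$ with the statement that $j+1$ fresh variables of sort $\sigma$ are distinct. We get a computable $b$ such that every interval $(j,b(j)]$ contains a value of $h$. Then $h(i)\le b^i(0)$ for all $i$, where $b^i$ is the $i$-th iterate. This contradicts the choice of $h$. ∎

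A *cell* of a structure is a symbol together with a tuple of arguments of the appropriate sorts. In $R_m$, the values of distinct cells are independent and uniform.

**Lemma 4.** *If $\Sigma$ is ambiguous, there is $L$ such that $p_C(m)\le L^2/\min_\sigma m_\sigma$ for every finite $C$ that has a substructure with one element of each sort.*

*Proof.* Let $t\ne t'$ be ground terms of the same sort. They are equal in $C$. List their distinct subterms as $t_1,\dots,t_L$, with proper subterms first, and evaluate them in $R_m$ in this order.

As long as no two evaluated terms have the same sort and value, the next term reads a cell that has not been read. Its value is then uniform, and it repeats an earlier value of its sort with probability at most $L/\min_\sigma m_\sigma$. The equality $t=t'$ requires a repetition, so the union bound gives the claim. ∎

From now until the end of Lemma 6, $\Sigma$ is unambiguous. The values of ground terms are the *ground elements*. A cell is *ground* if all its arguments are ground elements.

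There are $a$ ground predicate cells. Ground function cells correspond to ground terms, and their values are ground elements. In particular $e_\tau(g)=g_\tau$. For $y\ge g$ we can therefore write
$$\Lambda_y(m)=\prod_{\tau:\,y_\tau>0}m_\tau^{\,(y_\tau-g_\tau)-(e_\tau(y)-g_\tau)},\qquad e_\tau(y)\ge g_\tau. \tag{1}$$
Taking for $y-g$ a unit vector shows that
$$\min_\sigma m_\sigma\ge\lambda_N(m). \tag{2}$$

Specifying the ground elements of $R_m$ amounts to specifying the values of the corresponding ground function cells. Conditionally on the ground elements, all other cells thus remain independent and uniform. Embeddings preserve the truth values of the $a$ ground atoms, so
$$p_C(m)\le2^{-a}. \tag{3}$$

**Lemma 5.** *Let $N\ge2$, and let $C$ have at most $N$ elements of each sort. There is a constant $K_C$, depending on $C$ and $N$, such that whenever $\min_\sigma m_\sigma\ge2N$,*
$$p_C(m)\ge\frac{2^{-a}}{1+K_C/\lambda_N(m)} .$$

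*Proof.* Condition on the ground elements of $R_m$, and on the event that its ground atoms have the same truth values as in $C$. That event has probability $2^{-a}$.

Let $V$ be the set of non-ground elements of $C$, and let $s$ be the number of predicate cells of $C$. For each $v\in V$, of sort $\sigma$, choose a block $B_v$ of non-ground elements of sort $\sigma$ in $R_m$. Take the blocks pairwise disjoint, with
$$|B_v|=\lfloor(m_\sigma-1)/N\rfloor\ge m_\sigma/(2N).$$
A *placement* maps ground elements to ground elements, and each $v\in V$ into $B_v$. It is an embedding exactly when the images of the non-ground cells of $C$ have the required values. This has a probability $q>0$ that does not depend on the placement. Let $M$ be the number of placements, and $Z$ the number of those that are embeddings. Then $\mathbb EZ=Mq$.

Consider two placements that agree on exactly the subset $U$ of $V$. Let $U^+$ consist of $U$ and the ground elements, and let $y$ count the elements of $U^+$ by sort. Since the blocks are disjoint, the cells constrained by both placements are the images of the non-ground cells with all arguments in $U^+$. There are three cases.

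- If $U=\emptyset$, there are no such cells. Both placements are embeddings with probability $q^2$.
- If $U^+$ is not closed under the functions of $C$, the placements require different values of some cell. The probability is $0$.
- Otherwise $y\in Y_N$. The shared cells consist of at most $s$ predicate cells and, for each $\tau$ with $y_\tau>0$, of $e_\tau(y)-g_\tau$ function cells with target $\tau$. The probability is at most $q^2\,2^s\prod_{\tau:y_\tau>0}m_\tau^{e_\tau(y)-g_\tau}$.

The number of ordered pairs of placements agreeing on $U$ is at most
$$M^2\prod_{v\in U}|B_v|^{-1}\le M^2(2N)^{|V|}\prod_\tau m_\tau^{-(y_\tau-g_\tau)} .$$
By (1), each non-empty $U$ thus contributes at most $(Mq)^2\,2^s(2N)^{|V|}/\Lambda_y(m)$ to $\mathbb EZ^2$. Summing over $U$ gives
$$\mathbb EZ^2\le(\mathbb EZ)^2\bigl(1+K_C/\lambda_N(m)\bigr),\qquad K_C=2^s(4N)^{|V|}.$$
Finally, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ by the Cauchy–Schwarz inequality. ∎

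**Lemma 6.** *For each $N\ge2$ there is a computable chain of finite structures $C_{N,1}\subseteq C_{N,2}\subseteq\cdots$ such that $p_{C_{N,t}}(m)\le\lambda_N(m)/t$ for all $m$ and $t$.*

*Proof.* For $y\in Y_N$, define a partial structure $D_y$ with $y_\sigma$ elements of sort $\sigma$, including a ground element for each ground sort. Ground function cells take the corresponding ground elements as values. Every other function cell whose target $\tau$ has $y_\tau>0$ takes the first element of sort $\tau$. Nothing else is defined.

To form $C_{N,t}$, take $t$ copies of each $D_y$, sharing their ground elements and otherwise disjoint. The copies have no non-ground cell in common, so their definitions are compatible. Add one spare element of each sort, use these as the values of all undefined function cells, and make all predicates false. This gives a computable chain.

A *realization* of $D_y$ in $R_m$ is an injective sort-preserving map that sends ground elements to ground elements and respects the defined cells. Given the ground elements of $R_m$, there are at most $\prod_\tau m_\tau^{y_\tau-g_\tau}$ candidate maps. Each is a realization with probability $\prod_{\tau:y_\tau>0}m_\tau^{-(e_\tau(y)-g_\tau)}$. By (1), the expected number of realizations is at most $\Lambda_y(m)$.

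Since $y\ne g$, an embedding of $C_{N,t}$ yields $t$ distinct realizations of $D_y$. Markov's inequality gives $p_{C_{N,t}}(m)\le\Lambda_y(m)/t$. Now minimize over $y\in Y_N$. ∎

**Lemma 7.** *For every finite signature and every scheme, $\inf_C\overline d(p_C)=1-\theta$, where $C$ ranges over finite structures.*

*Proof.* Suppose $\Sigma$ is ambiguous. Extend a structure with one element of each sort to a structure $C$ with $N$ elements of each sort. Then $p_C(m)=0$ if $\min_\sigma m_\sigma<N$, and $p_C(m)\le L^2/N$ otherwise, by Lemma 4. So the infimum is $0$.

Suppose $\Sigma$ is unambiguous, and put $\beta=\lim_N\overline d(G_N)$. By (3) and Lemma 6,
$$p_{C_{N,t}}\le2^{-a}\mathbf 1_{G_N}+N/t .$$
Take upper densities, and let $t\to\infty$ and then $N\to\infty$. The infimum is at most $2^{-a}\beta$.

Conversely, fix $C$ with at most $N$ elements of each sort, where $N\ge2$, and let $N'\ge2N$. On $G_{N'}$ we have $\lambda_N\ge\lambda_{N'}\ge N'$, and so $\min_\sigma m_\sigma\ge2N$ by (2). Lemma 5 gives
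$$\overline d(p_C)\ge\frac{2^{-a}\,\overline d(G_{N'})}{1+K_C/N'} .$$
Letting $N'\to\infty$ gives $\overline d(p_C)\ge2^{-a}\beta$. ∎

*Proof of Theorem 1.* For item 1, choose a rational constant $\eta$ with $\theta<\eta<\underline\mu(\mathcal T)$. By Lemma 7, every finite $C$ satisfies
$$\liminf_nE_n(1-p_C)=1-\overline d(p_C)\le\theta<\eta .$$
So Lemma 2 applies.

For item 2, Lemma 7 gives $C$ with $\overline d(p_C)<1-r$. The theories of Lemma 3 have lower model density at least $1-\overline d(p_C)>r$. ∎

## Appendix C. Proof of Proposition 1

Fix a symbol of positive arity. If it is a predicate, let $\chi_j$ say that it holds of at least $j$ tuples. If it is a function, let $\chi_j$ say that it takes at least $j$ values. Each $\chi_j$ is an existential sentence. Let $\mathcal T$ have the axioms $\chi_j\to\psi^\sigma_{\ge h(j)}$, for all $j$ and $\sigma$.

A finite model $C$ of $\phi$ satisfies only finitely many $\chi_j$. It extends to any larger size without adding tuples to the chosen predicate, or values to the chosen function. Such an extension is a model of $\mathcal T$ once all its sorts are large enough. This proves the claim about spectra.

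The quantifier-free matrix of $\chi_j$ is $\mathcal T$-satisfiable, in a structure with all sorts infinite. Every model of $\mathcal T$ satisfying it has at least $h(j)$ elements of each sort. By Lemma 1(b), $\mathcal T$ is not FW. ∎

## Appendix D. Proof of Theorem 2

The theory with no axioms is smooth and has the FMP. It also has a strong witness: conjoin to $\phi$ an equation $x_t=t$, with $x_t$ fresh, for each subterm $t$, and an equation $z=z$ for a fresh variable of each sort. Any model can then be cut down to the values of the variables, as in Appendix A.

In this theory, $H_{\sigma,c}$ is the spectrum of the formula saying that $c$ variables of sort $\sigma$ are distinct. This proves the "only if" parts of items 1 and 2.

*Item 1.* Let $\mathit{wit}$ be a strong witness. For an arrangement $\delta$ of the variables of $\mathit{wit}(\phi)$, let $u_\delta$ count its classes by sort, and let $A_\delta=\mathit{Spec}(\mathcal T,\mathit{wit}(\phi)\wedge\delta)$. Then $\mathit{Spec}(\mathcal T,\phi)$ is the finite union of the sets $A_\delta$.

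Suppose $m'\in A_\delta$, and $m\in(\mathbb N^*)^k$ satisfies $u_\delta\le m\le m'$. Using fresh variables, extend $\delta$ to an arrangement with $m_\sigma$ classes of each sort $\sigma$. Its conjunction with $\mathit{wit}(\phi)$ is satisfiable in a model of size $m'$. The strong witness then gives a model of size exactly $m$.

Hence $A_\delta$ is the intersection of $\{m:m\ge u_\delta\}$ with the downward closure of $A_\delta$. By Dickson's lemma, a downward closed set is a finite Boolean combination of sets $H_{\sigma,c}$. The same therefore holds for $\mathit{Spec}(\mathcal T,\phi)$. The sets of density $0$ or $1$ are closed under Boolean operations, which proves the claim.

*Item 2.* The FMP gives some $u\in\mathit{Spec}(\mathcal T,\phi)$. By smoothness the spectrum contains $\bigcap_\sigma H_{\sigma,u_\sigma}$, which has density $1$.

*Item 3.* Let $\phi_m$ be the conjunction of $\phi$ with the statement that $m_\sigma$ fresh variables of each sort $\sigma$ are distinct. The set $D$ of those $m$ for which $\phi_m$ is $\mathcal T$-satisfiable is downward closed. It is therefore computable, by Dickson's lemma.

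Every model of $\phi_m$ has size at least $m$. So $m\in\mathit{Spec}(\mathcal T,\phi)$ exactly when $m\in D$ and $m$ is among the minimal sizes returned for $\phi_m$. Thus the spectrum is computable, and so is the rational sequence $E_n(\mathit{Spec}(\mathcal T,\phi))$. ∎

## Appendix E. Proof of Theorem 3

Put $Q_{n,K}=[n/K,Kn]^k$. For unambiguous $\Sigma$, put
$$\deg(y)=\sum_{\tau:\,y_\tau>0}\bigl(y_\tau-e_\tau(y)\bigr).$$
On $Q_{n,K}$, the ratio $\Lambda_y(m)/n^{\deg(y)}$ lies between two positive constants that do not depend on $n$.

Suppose $\Sigma$ is thin, and write $y=g+x$ with $x\ge0$. Then $e_\tau(y)-g_\tau$ is the sum of $x_\sigma$ over the edges $\sigma\to\tau$. Each sort has at most one outgoing edge, so (1) gives
$$\deg(y)=\sum\{x_\sigma:\ \sigma\text{ has no edge to a sort }\tau\text{ with }y_\tau>0\}\ \ge0. \tag{4}$$

*Type A.* Let $x\ne0$. By acyclicity, some sort in the support of $x$ has no edge into that support. It has no edge to a ground sort either, so $\deg(y)\ge1$ by (4).

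Thus, for fixed $N$ and $K$, the integer points of $Q_{n,K}$ lie in $G_N$ for all large $n$. Isotropy gives $d(G_N)=1$, so $\theta=1-2^{-a}$.

By (3), the theories of Lemma 3 have lower model density at least $\theta$. By Theorem 1(1), it is exactly $\theta$.

*Type B.* Fix $C$, and choose $K$ with $w_n(Q_{n,K})\ge1/2$ for all large $n$. By (4), each $\lambda_N$ is bounded below on $Q_{n,K}$ by a positive constant independent of $n$. Lemma 5 gives $\underline d(p_C)>0$. If $\mu(\mathcal T)=1$, Lemma 2 with $\eta(n)=E_np_{\mathcal T}$ now gives SI and the FMP.

Next, let $x$ be the indicator vector of a cycle, or of a single sort with an edge to a ground sort. Then $y=g+x\in Y_2$, and $\deg(y)=0$ by (4). So $\lambda_2$ is bounded above on $Q_{n,K}$ by a constant $K'$ independent of $n$.

Given $\epsilon>0$, choose $K$ as in the definition of isotropy. Lemma 6 gives $\overline d(p_{C_{2,t}})\le\epsilon+K'/t$. Hence $\overline d(p_{C_{2,t}})\to0$ as $t\to\infty$, and $\theta=1$ by Lemma 7.

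Let $\mathcal T_4$ have the axioms
$$\varepsilon_{C_{2,t}}\to\psi^\sigma_{\ge h(t)}\qquad(t\in\mathbb N^*,\ \sigma\in[k]).$$
Fix $t_0$. The structures $C_{2,t}$ form a chain, so a structure violating an axiom either contains $C_{2,t_0}$ or has a sort with fewer than $h(t_0)$ elements. Sizes of the latter kind have density $0$. Thus $\underline\mu(\mathcal T_4)\ge1-\overline d(p_{C_{2,t_0}})$ for every $t_0$, and $\mu(\mathcal T_4)=1$.

The formula $\Delta_{C_{2,t}}$ is computable from $t$, and is $\mathcal T_4$-satisfiable in an extension with all sorts infinite. Every model of $\mathcal T_4$ satisfying it has at least $h(t)$ elements of each sort. By Lemma 1(b), $\mathcal T_4$ is not FW.

*Type C.* By Lemmas 3 and 7, it suffices to find $C$ with $d(p_C)=0$. If $\Sigma$ is ambiguous, Lemma 4 and isotropy provide one. Otherwise there are two possibilities.

- Some function has arity at least $2$. For $y=(k+1,\dots,k+1)$ we get $\deg(y)\le k(k+1)-(k+1)^2<0$.
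- Some sort $\sigma$ has two outgoing edges. For $y_\sigma=k+1$, with all other coordinates $1$, we get $\deg(y)\le2k-2(k+1)<0$.

In both cases $y\in Y_{k+1}$, so $\lambda_{k+1}\to0$ uniformly on $Q_{n,K}$ for every fixed $K$. By Lemma 6 and isotropy, $C=C_{k+1,1}$ has $d(p_C)=0$. ∎

## Appendix F. Proof of Theorem 4

By Definition 3, ambiguous signatures have $\theta=1$, and unambiguous ones have $\theta\ge1-2^{-a}$ for every scheme. Assume that $\Sigma$ is unambiguous.

Suppose $X$ is recurrent, and let $y=g+\mathbf 1_X\in Y_2$. For $\tau\in X$, take a function symbol as in the definition of recurrence. Its argument sorts satisfy $y_{\sigma_j}\ge\max(1,g_{\sigma_j})$, and $y_{\sigma_j}>g_{\sigma_j}$ for at least one $j$. So $\prod_jy_{\sigma_j}>\prod_jg_{\sigma_j}$, which gives $e_\tau(y)\ge g_\tau+1$.

All exponents in (1) are therefore at most $0$, and $\Lambda_y\le1$ everywhere. Every $G_N$ is empty, so $\theta=1$ for every scheme.

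Suppose no set is recurrent. Choose a sort that witnesses the non-recurrence of the set of all sorts, and number it $k$. Repeat with the remaining sorts. The resulting numbering has the following property:

$(*)$ No function symbol with target $\tau$ has all its argument sorts ground or in $[\tau]$, with at least one in $[\tau]$.

Let $y\in Y_N$, and let $i$ be the largest sort with $y_i>g_i$. We claim that $e_\tau(y)=g_\tau$ for all $\tau\ge i$. Otherwise some symbol with target $\tau$ has $\prod_jy_{\sigma_j}>\prod_jg_{\sigma_j}$. All its argument sorts then have $y_{\sigma_j}>0$, so they are ground or in $[i]$. One of them has $y_{\sigma_j}>g_{\sigma_j}$, so it is in $[i]$. This contradicts $(*)$.

Take the uniform distribution on $\prod_j[2^{n^j}]$. With probability at least $1-k2^{-n/2}$, we have $n^j/2\le\log_2m_j\le n^j$ for all $j$. For such $m$, the claim and (1) give
$$\log_2\Lambda_y(m)\ge n^i/2-O(n^{i-1}),$$
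with a constant depending only on $\Sigma$ and $y$. The right side tends to infinity. Since $Y_N$ is finite, $d(G_N)=1$ for every $N$, and $\theta=1-2^{-a}$. ∎

## Appendix G. Proof of Theorem 5

By Lemmas 2 and 3, it suffices to estimate $E_n(1-p_C)$ from above for all $C$, and from below for suitable $C$. In the upper estimates, $C$ has at most $N$ elements of each sort, with $N\ge2$.

*No unary function symbols.* All non-ground cells are predicate cells. Condition on the ground elements of $R_m$. Choose $\lfloor(\min_\sigma m_\sigma-1)/N\rfloor$ injective sort-preserving maps from $C$ to $R_m$ that send ground elements to ground elements, and whose images are otherwise disjoint.

Since $a=0$, these maps are embeddings independently, each with probability $q=2^{-s}$, where $s$ is the number of predicate cells of $C$. At most $kn^{k-1}$ points of $[n]^k$ have a given minimum coordinate. Hence, with $0^0=1$,
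$$E_n(1-p_C)\le\frac kn\sum_{j\ge1}(1-q)^{\lfloor(j-1)/N\rfloor}=\frac{kN}{qn}.$$
If $n\eta(n)$ is unbounded, Lemma 2 applies.

Suppose instead that $n\eta(n)\le j$ for all $n$, with $j$ an integer. Take $C$ with $j+1$ elements of sort $1$. Then $E_n(1-p_C)\ge j/n\ge\eta(n)$ for $n\ge j$, and Lemma 3 gives the counterexamples.

*Some unary function symbol.* Let $\epsilon=1/(2kN)$. Appendix E shows that $\deg(y)\ge1$ for all $y\in Y_N$. So for $m\in[n^{1-\epsilon},n]^k$,
$$\Lambda_y(m)\ge n^{\deg(y)-\epsilon\sum_\tau y_\tau}\ge n^{1/2}.$$
Lemma 5 gives $1-p_C(m)\le K_Cn^{-1/2}$ on this set, for large $n$. The rest of the cube has weight at most $kn^{-\epsilon}$. Hence $E_n(1-p_C)=O(n^{-\epsilon})$. If $n^\epsilon\eta(n)$ is unbounded for every $\epsilon>0$, Lemma 2 applies.

Suppose instead that $\eta(n)=O(n^{-\epsilon_0})$ for some $\epsilon_0>0$. Take a unary symbol $f:\sigma\to\tau$. By acyclicity, $\sigma\ne\tau$. Choose an integer $j\ge2$ with $1/j<\epsilon_0$, and a finite $C$ in which $j$ elements have the same image under $f$. The union bound gives $p_C(m)\le m_\sigma^jm_\tau^{1-j}$.

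This is at most $1/2$ when $m_\tau\ge n/2$ and $m_\sigma\le n^{1-1/j}/2$. For large $n$, such sizes have weight at least $n^{-1/j}/8$. Therefore
$$E_n(1-p_C)\ge n^{-1/j}/16\ge\eta(n)$$
for all large $n$, and Lemma 3 again gives the counterexamples. ∎
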